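\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\ZZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Saturation Order in $\mathcal{L}^p$ of Shallow ReLU$^k$ Networks\\ with Free Parameters on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how fast a smooth function on the sphere $\SS^d$ can be approximated in $\cL^p$, $1\le p<\infty$, by shallow ReLU$^k$ networks with $n$ neurons and unrestricted parameters. For every nonzero smooth target of the natural parity, the best error has the exact order $n^{-r_p/d}$, where $r_p=k+1+(d-1)\max\{\frac1p,\frac12\}$. The exponent $\frac{d+2k+1}{2d}$, found by Mao and Xu for fixed quasi-uniform parameters in $\cL^2$, therefore cannot be improved by training when $p\ge2$, and it is exceeded for every $p<2$.

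For $1\le p\le2$ the optimal order is attained by a linear method on one explicit integer grid. Outside a set of arbitrarily small measure, the same method has error $\mathcal O(n^{-(k+1)})$ in every dimension, and no network does better. The gain is arithmetic: for $1<p<2$ it is destroyed by a random perturbation that preserves quasi-uniformity. For $\frac1{k+1}<p<1$ and odd $k$, the formula for $r_p$ remains exact for networks with nonnegative outer weights, whereas signed weights beat it by a power of $n$.
\end{abstract}

\section{Introduction}

Shallow neural networks with a continuous non-polynomial activation are dense in the continuous functions on compact sets \cite{pinkus}. The quantitative theory asks how the error decays with the number $n$ of neurons. For the activations
\begin{equation}
\sigma_k(t)=\big(\max\{t,0\}\big)^k,\qquad k\ge1,
\end{equation}
one rate keeps appearing, namely $n^{-\frac{d+2k+1}{2d}}$. It is the optimal rate on variation spaces \cite{siegelxu-sharp,siegel}, and the Sobolev estimates $\mathcal O(n^{-r/d})$ of \cite{maosiegelxu,liumaoxu} stop at the corresponding regularity $r=\frac{d+2k+1}{2}$.

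By homogeneity, the unit sphere $\SS^d\subset\RR^{d+1}$ is a natural place to examine this rate. For $d\ge2$ let
\begin{equation}
\Sigma_n^k:=\Big\{\sum_{j=1}^na_j\sigma_k(\theta_j\cdot\circ):\ a_j\in\RR,\ \theta_j\in\SS^d\Big\},\qquad
E_n(f)_p:=\inf_{f_n\in\Sigma_n^k}\|f-f_n\|_{\cL^p(\SS^d)}.
\end{equation}
For a finite set $\Theta\subset\SS^d$, let $L^k(\Theta)$ be the linear span of the neurons $\sigma_k(\theta\cdot\circ)$, $\theta\in\Theta$. Since $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k$, networks have a fixed parity up to a polynomial of degree $k$. The targets are therefore taken from
\begin{equation}
\cH^r_*:=\big\{f\in\cH^r(\SS^d):\ f(-\eta)=(-1)^{k+1}f(\eta)\big\},
\end{equation}
where $\cH^r$ is the $\cL^2$-Sobolev space.

An approximation scheme saturates at a given order if all sufficiently smooth targets reach that order and only trivial ones exceed it. Mao and Xu \cite{maoxu} proved that the linear spaces $L^k(\Theta)$, $\#\Theta=n$, saturate in $\cL^2(\SS^d)$ at $n^{-\frac{d+2k+1}{2d}}$ when $\Theta$ is antipodally quasi-uniform. This means that the fill distance $h$ of $\Theta$ and the least geodesic distance $\underline h$ between $\theta_i$ and $\pm\theta_j$, $i\ne j$, are both of order $n^{-1/d}$. The result has since been carried to bounded domains \cite{liumaoxu-domains} and complemented by inverse theorems \cite{liumaosiegelxu}. These works concern Hilbert norms and prescribed parameters, and their lower bounds degenerate as $\underline h\to0$. For free parameters, \cite{maoxu} leaves the saturation problem open and points to a competing rate, $n^{-(k+1)}$, which Siegel and Xu \cite{siegelxu-high} obtained for very smooth functions on bounded domains.

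In this paper we show that, on the sphere, the two rates are the ends of a single scale. Put
\begin{equation}\label{eq:rp}
r_p:=\begin{cases}
d(k+1),&0<p\le\frac1{k+1},\\[2pt]
k+1+\dfrac{d-1}{p},&\frac1{k+1}\le p\le2,\\[6pt]
\dfrac{d+2k+1}{2},&2\le p<\infty.
\end{cases}
\end{equation}
Our main result (Theorem~\ref{thm:main}) states that, for $1\le p<\infty$ and for $0<p<\frac1{k+1}$,
\begin{equation}\label{eq:intro-main}
E_n(f)_p\simeq n^{-r_p/d}\qquad\text{for every nonzero }f\in\cH^r_*,\quad r>r_p.
\end{equation}
Neither separation of the inner parameters nor a bound on the outer weights is assumed. For $p\le2$ the optimal order requires no training of the inner parameters. It is attained in the fixed space $L^k(\Theta_N)$, where
\begin{equation}\label{eq:grid}
\Theta_N:=\Big\{\frac z{|z|}:\ z\in\ZZ^{d+1},\ \max_i|z_i|\le2N,\ |z_i|=N\text{ for some }i\Big\},\qquad n=\#\Theta_N\simeq N^d.
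\end{equation}
The resulting picture is as follows.
\begin{enumerate}
\item For $2\le p<\infty$, the full nonlinear class saturates at $n^{-\frac{d+2k+1}{2d}}$.
\item For $p<2$, the regularity $\frac{d+2k+1}2$ is not critical: the rate $n^{-r/d}$ continues for all $r<r_p$. In $\cL^1$ the saturation order is $n^{-1-k/d}$, so the exponent tends to $1$ rather than $\frac12$ as $d\to\infty$.
\item In measure, the saturation order is $n^{-(k+1)}$ in every dimension.
\end{enumerate}
For comparison, finite elements of degree $k$ saturate at $n^{-(k+1)/d}$ \cite{linxiexu}.

Two further theorems show what the gain depends on. Theorem~\ref{thm:config} shows that for $1<p<2$ the order is not determined by $h$ and $\underline h$. An antipodally quasi-uniform set can reach $n^{-r_p/d}$, while a random perturbation of any such set falls back to the $\cL^2$ order. Theorem~\ref{thm:gap} treats the range $\frac1{k+1}<p<1$ that is missing from \eqref{eq:intro-main}. There $n^{-r_p/d}$ is the exact order for nonnegative outer weights and odd $k$, but \eqref{eq:intro-main} is false, because signed weights gain a power of $n$. We do not determine the exact order for signed weights in that range.

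The upper bound comes from a focusing effect. When the parameters form a lattice in an affine chart, the discretization error consists of plane waves, and each of them affects the network essentially only near one great circle of inputs. The closest precedent lies in discrepancy theory, which corresponds to $k=0$ with equal weights. Beck and Chen \cite{beckchen} and Chen and Travaglini \cite{chentravaglini} showed that lattices have polylogarithmic $\cL^1$ discrepancy for half-spaces, and an exponent of the type $(d-1)/p$ occurs for lattice points in rotated polyhedra \cite{bct}. Our lower bound for $p\ge1$ combines the bump-function method of numerical integration \cite{bakhvalov} with an $\cL^p$ estimate for filtered back-projection, in which the loss of $(d-1)(\frac1p-\frac12)$ derivatives is the one known for Fourier integral operators \cite{sss}. For $k=1$, $f=1$ and positive weights, the lower bound $n^{-\frac{d+3}{2d}}$ goes back to Bourgain, Lindenstrauss and Milman \cite{blm}. The upper bound for $p>2$ follows the random discretization of \cite{bl,matousek,siegel} and is included for completeness.

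Throughout, $d\ge2$ and $k\ge1$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the discretization parameters and of the network, and $A\simeq B$ if also $B\lesssim A$. Constants may depend on $d,k,p,r$, and on the target unless its norm is displayed. We abbreviate $\|\cdot\|_{\cL^p(\SS^d)}$ to $\|\cdot\|_p$.

\section{Fourier analysis in affine coordinates}

In this section we represent a network by an atomic measure on $\RR^d$ and a smooth target by a density. We bound the error from above through the Fourier transform of their difference, and from below by recovering this difference from the error.

\subsection{Representing targets and networks}

Set
\[
s_p:=k+1+\frac{d-1}p,\qquad s:=s_2=\frac{d+2k+1}2,\qquad \br x:=(1+|x|^2)^{1/2},\qquad R_0:=2\sqrt d .
\]
Integrable functions are identified with measures, and $\widehat\nu(\xi)=\int e^{-2\pi i\xi\cdot y}\,d\nu(y)$. For $\omega\in\SS^{d-1}$, the image of $\nu$ under $y\mapsto\omega\cdot y$ is denoted by $\pi_\omega\nu$, so that $\widehat{\pi_\omega\nu}(z)=\widehat\nu(z\omega)$.

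The operator
\[
Tg(\eta):=\int_{\SS^d}\sigma_k(\theta\cdot\eta)g(\theta)\,d\theta
\]
acts on spherical harmonics of degree $m$ as a scalar. When $m-k$ is odd, this scalar is nonzero and of modulus $\simeq(1+m)^{-s}$; see \cite[Appendix D.2]{bach} and \cite[Section 2.1]{maoxu}. Hence, for $r\ge s$, every $f\in\cH^r_*$ equals $Tg$ for a unique $g\in\cH_*^{r-s}$, and $\|g\|_{\cH^{r-s}}\simeq\|f\|_{\cH^r}$.

For a compactly supported finite measure $\nu$ on $\RR^d$, let
\[
\cT\nu(\eta):=\int_{\RR^d}\sigma_k\big((y,1)\cdot\eta\big)\,d\nu(y).
\]
If $\nu$ is real and consists of $n$ atoms, then $\cT\nu\in\Sigma_n^k$. Split $g$ by a smooth partition of unity subordinate to the $2d+2$ sets $\{\pm\theta_i>\frac12\max_l|\theta_l|\}$. After a signed permutation of the coordinates, substitute $\theta=(y,1)/\br y$, $d\theta=\br y^{-d-1}dy$, in each piece. This gives
\begin{equation}\label{eq:charts}
f(\eta)=\sum_{l=1}^{2d+2}\cT G^{(l)}(O_l\eta),\qquad \|G^{(l)}\|_{\cH^{r-s}(\RR^d)}\lesssim\|f\|_{\cH^r}.
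\end{equation}
Here the $O_l$ are signed permutation matrices, and the $G^{(l)}$ are supported in a fixed compact set $Q\subset(-2,2)^d$. They are smooth if $g$ is smooth, and nonnegative if $g$ is nonnegative.

For the input we use the coordinates $\eta=(\omega,-b)/\br b$ with $(\omega,b)\in\SS^{d-1}\times\RR$. For a function $u$ on $\SS^d$ we put $\widetilde u(\omega,b):=\br b^ku(\eta)$. Then
\begin{equation}\label{eq:norm}
\|u\|_p^p=\int_{\SS^{d-1}}\int_\RR|\widetilde u(\omega,b)|^p\br b^{-kp-d-1}\,db\,d\omega,\qquad
\widetilde{\cT\nu}(\omega,b)=\int\sigma_k(\omega\cdot y-b)\,d\nu(y).
\end{equation}

\begin{lemma}\label{lem:slice}
Let $0<p\le2$, and let $\nu$ be a finite complex measure supported in $\{|y|\le R_0\}$. Then
\[
\|\cT\nu\|_p\lesssim\|S\|_{\cL^p(\SS^{d-1})},\qquad\text{where}\quad S(\omega)^2:=\int_\RR|\widehat\nu(z\omega)|^2\br z^{-2k-2}\,dz .
\]
\end{lemma}

\begin{proof}
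Let $\sigma^\flat(b)=\sigma_k(-b)\chi(b)$, where $\chi\in\cC_c^\infty(\RR)$ equals $1$ on $[-3R_0,3R_0]$. The derivative of order $k+1$ of $\sigma^\flat$ is a finite measure, so $|\widehat{\sigma^\flat}(z)|\lesssim\br z^{-k-1}$. On $[-2R_0,2R_0]$ we have $\widetilde{\cT\nu}(\omega,\cdot)=\sigma^\flat*\pi_\omega\nu$. By Plancherel's theorem its $\cL^2$ norm on this interval, and hence its $\cL^p$ norm, is $\lesssim S(\omega)$. On each of the half-lines $|b|>R_0$ it is a polynomial of degree at most $k$, and is therefore $\lesssim S(\omega)\br b^k$ there. Now use \eqref{eq:norm}.
\end{proof}

\subsection{Upper bounds for the discretization error}

\begin{lemma}\label{lem:lattice}
Let $r\ge s$, and let $G\in\cH^{r-s}(\RR^d)$ be supported in $Q$. For all large $N$ there is a measure $\mu_N$ on $N^{-1}\ZZ^d\cap[-2,2]^d$, depending linearly on $G$, such that for every $0<p\le2$ with $r_p\ne r$,
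\[
\|\cT(\mu_N-G)\|_p\lesssim N^{-\min\{r,r_p\}}\|G\|_{\cH^{r-s}} .
\]
For $p=\frac1{k+1}$ the right-hand side is to be multiplied by $(\log N)^{k+1}$.
\end{lemma}

\begin{proof}
Put $t=r-s$ and assume $\|G\|_{\cH^t}=1$. Fix an integer $L\ge r$ and a real $\varphi\in\cC_c^\infty(\RR^d)$ satisfying the Strang--Fix conditions: $\widehat\varphi-1$ vanishes to order $L$ at $0$, and $\widehat\varphi$ vanishes to order $L$ at all other points of $\ZZ^d$. One may take a tensor-product B-spline of order $L$, convolved with a test function with suitable moments. Define
\[
\mu_N:=\sum_{y\in N^{-1}\ZZ^d}\Big(\int\varphi\big(N(y-x)\big)G(x)\,dx\Big)\delta_y,\qquad\nu:=\mu_N-G .
\]
For large $N$ the support is as required. Poisson summation gives $\widehat{\mu_N}(\xi)=\sum_{j\in\ZZ^d}\widehat\varphi(\xi/N-j)\widehat G(\xi-Nj)$. Introduce the $N\ZZ^d$-periodic functions
\[
P(\xi):=\sum_{j\in\ZZ^d}|\widehat G(\xi-Nj)|^2,\qquad\Delta(\xi):=1+\operatorname{dist}(\xi,N\ZZ^d).
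\]
By the Cauchy--Schwarz inequality and the choice of $\varphi$,
\begin{equation}\label{eq:majorant}
|\widehat\nu(\xi)|^2\lesssim\min\{1,|\xi/N|^{2r}\}\,P(\xi).
\end{equation}
Since $\Delta(\xi)\le1+|\xi-Nj|$ for every $j$, the integral of $P\Delta^{2t}$ over one period cell is $\lesssim1$.

Split the function $S$ of Lemma~\ref{lem:slice} as $S^2=S_0^2+\sum_RS_R^2$. Here $S_0$ comes from $|z|<N/2$, and $S_R$ comes from $R\le|z|<2R$ for $R=N/2,N,2N,\dots$. In polar coordinates, \eqref{eq:majorant} gives
\begin{equation}\label{eq:low}
\int S_0^2\,d\omega\lesssim\int_{|\xi|<N/2}|\widehat\nu|^2|\xi|^{-2s}\,d\xi\lesssim N^{-2r}\int_{|\xi|<N/2}P\Delta^{2t}\,d\xi\lesssim N^{-2r}.
\end{equation}
With $\Delta_R(\omega):=\min_{R\le|z|\le2R}\Delta(z\omega)$, we obtain in the same way
\begin{equation}\label{eq:shell2}
\int S_R^2\Delta_R^{2t}\,d\omega\lesssim R^{-2s}\int_{|\xi|\le2R}P\Delta^{2t}\,d\xi\lesssim R^{-2s}(R/N)^d=N^{-d}R^{-2k-1}.
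\end{equation}

The weight $\Delta_R$ is small only on a small set of directions:
\begin{equation}\label{eq:directions}
|\{\omega:\Delta_R(\omega)\le\lambda\}|\lesssim RN^{-d}\lambda^{d-1},\qquad\lambda\ge1 .
\end{equation}
Indeed, if $\lambda\le N/4$, such an $\omega$ lies within $\mathcal O(\lambda/R)$ of the direction of a point $\xi\in N\ZZ^d$ with $R/2\le|\xi|\le3R$, and there are $\mathcal O((R/N)^d)$ such points. If $\lambda>N/4$, the right-hand side is $\gtrsim1$.

Let $p<2$, $\frac1q=\frac1p-\frac12$ and $r\ne s_p$. We have $1\le\Delta_R\lesssim N$ and $d-1-tq=q(s_p-r)$. Summing \eqref{eq:directions} over dyadic $\lambda$ therefore gives $\int\Delta_R^{-tq}\,d\omega\lesssim RN^{-d}N^{q(s_p-r)_+}$. By H\"older's inequality and \eqref{eq:shell2},
\begin{equation}\label{eq:shellp}
\|S_R\|_{\cL^p}\le\|S_R\Delta_R^t\|_{\cL^2}\|\Delta_R^{-t}\|_{\cL^q}\lesssim N^{-d/p}R^{\frac1p-k-1}N^{(s_p-r)_+}.
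\end{equation}
For $p=2$ this bound is immediate from \eqref{eq:shell2}.

It remains to sum over $R$, using $S^p\le S_0^p+\sum_RS_R^p$. If $p>\frac1{k+1}$, then $s_p=r_p$ and the bounds \eqref{eq:shellp} decay geometrically. Together with \eqref{eq:low} they give $\|S\|_{\cL^p}\lesssim N^{-\min\{r,r_p\}}$. If $p\le\frac1{k+1}$ and $r<d(k+1)$, we apply this with an exponent slightly larger than $\frac1{k+1}$ and use H\"older's inequality.

Finally, let $p\le\frac1{k+1}$ and $r>d(k+1)$. We may assume $r>s_p$, since a $p$ below $\frac1{k+1}$ may be moved closer to that value. Then \eqref{eq:shellp} gives
\[
\sum_{R\le N^d}\|S_R\|_{\cL^p}^p\lesssim N^{-d}\sum_{R\le N^d}R^{1-(k+1)p}\lesssim N^{-d(k+1)p},
\]
with an additional factor $\log N$ if $p=\frac1{k+1}$. By \eqref{eq:shell2}, the remainder $(\sum_{R>N^d}S_R^2)^{1/2}$ has $\cL^2$ norm $\lesssim N^{-d(k+1)}$. Lemma~\ref{lem:slice} completes the proof.
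\end{proof}

For $p>2$ we adapt the parameters to the target. We use two known facts. First, for $0\le G\in\cL^1(\RR^d)$ and $N\ge1$, there is a nonzero polynomial of degree at most $N$ such that every component of the complement of its zero set has $G$-mass $\lesssim N^{-d}\|G\|_{\cL^1}$ \cite{guth}. Second, the complement of the zero set of a nonzero polynomial of degree at most $N$ on $\RR^m$ has $\mathcal O(N^m)$ components \cite{warren}.

\begin{lemma}\label{lem:random}
Let $2<p<\infty$, and let $G\in\cL^1(\RR^d)$ be supported in $Q$. For every $N$ there is a measure $\mu$ with $\mathcal O(N^d)$ atoms such that $\|\cT(\mu-G)\|_p\lesssim N^{-s}\|G\|_{\cL^1}$.
\end{lemma}

\begin{proof}
We may assume $G\ge0$ and $\|G\|_{\cL^1}=1$. Multiply the partitioning polynomial by the $\mathcal O(N)$ linear factors defining the grid of mesh $1/N$ in $[-2,2]^d$. Up to a null set, the cube splits into $\mathcal O(N^d)$ connected cells of mass $\lesssim N^{-d}$ and diameter $\lesssim1/N$. Every hyperplane meets $\mathcal O(N^{d-1})$ of them.

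With an arbitrarily small error, we replace $G$ on each cell $O$ by a finitely supported measure $\lambda_O\ge0$ on $O$ of the same mass. The nonnegative measures on $\operatorname{supp}\lambda_O$ that have the same moments as $\lambda_O$ up to degree $k$ form a polytope, whose vertices have at most $\binom{d+k}d$ atoms. Choose random vertices $\mu_O$ with mean $\lambda_O$, independently for different cells.

Fix $\eta$. The variable $\cT(\mu_O-\lambda_O)(\eta)$ has mean zero. It vanishes unless the hyperplane $(y,1)\cdot\eta=0$ meets $O$, because otherwise the neuron is a polynomial of degree at most $k$ on $O$. If the hyperplane meets $O$, the variable is $\mathcal O(N^{-d-k})$. Hoeffding's inequality gives
\[
\mathbb E\Big|\sum_O\cT(\mu_O-\lambda_O)(\eta)\Big|^p\lesssim\big(N^{\frac{d-1}2}N^{-d-k}\big)^p=N^{-sp}.
\]
Integrating in $\eta$, we see that some realization of $\mu=\sum_O\mu_O$ has the required error.
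\end{proof}

\subsection{Recovering the parameter measure}

Fix a radial $\kappa\in\cC_c^\infty(\{|y|<1\})$ with $\kappa\ge0$, $\kappa(0)>0$ and $\int\kappa=1$. For $0<\rho\le1$ put $\kappa_\rho=\rho^{-d}\kappa(\cdot/\rho)$. Define an even function $K$ on $\RR$ by $\widehat K(z)=\frac12|z|^{d-1}\widehat\kappa(z,0,\dots,0)$, and put $K_\rho=\rho^{-d}K(\cdot/\rho)$. Then
\begin{equation}\label{eq:K}
\kappa_\rho(y)=\int_{\SS^{d-1}}K_\rho(\omega\cdot y)\,d\omega,\qquad|K_\rho^{(j)}(b)|\lesssim(\rho+|b|)^{-d-j}.
\end{equation}
The identity is Fourier inversion in polar coordinates. The bound holds because $z^j\widehat K(z)$ is integrable and its derivative of order $d+j$ is a finite measure. For $u\in\cL^1(\SS^d)$ we define the filtered back-projection
\begin{equation}\label{eq:A}
\cA_\rho u(y):=\frac1{k!}\int_{\SS^{d-1}}\int_\RR K_\rho^{(k+1)}(b-\omega\cdot y)\,\widetilde u(\omega,b)\,db\,d\omega,\qquad y\in\RR^d .
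\end{equation}
The integral converges absolutely by \eqref{eq:norm} and \eqref{eq:K}.

If $\theta_{d+1}\ne0$, write $\theta=\theta_{d+1}(y_\theta,1)$ and $c_\theta:=\theta_{d+1}^k\operatorname{sgn}\theta_{d+1}$. If $\theta_{d+1}=0$, put $c_\theta:=0$; terms involving $y_\theta$ are then omitted. With $f_n=\sum_ja_j\sigma_k(\theta_j\cdot\circ)$ and $f=Tg\in\cH^s_*$ we associate
\begin{equation}\label{eq:muD}
\mu:=\sum_{j=1}^na_jc_{\theta_j}\delta_{y_{\theta_j}},\qquad D(y):=2\br y^{-d-k-1}g\big((y,1)/\br y\big)\in\cL^1\cap\cL^2(\RR^d).
\end{equation}

\begin{lemma}\label{lem:inverse}
With this notation, the following statements hold.
\begin{enumerate}
\item[(a)] $\cA_\rho f_n=\kappa_\rho*\mu$ and $\cA_\rho f=\kappa_\rho*D$.
\item[(b)] For every fixed ball $B\subset\RR^d$ and $1\le p\le2$, we have $\|\cA_\rho u\|_{\cL^p(B)}\lesssim\rho^{-s_p}\|u\|_p$.
\item[(c)] If $f\ne0$, there are a ball $B$ and constants $c_0,\epsilon_0>0$ such that $\|\cA_\rho(f-f_n)\|_{\cL^1(B)}\ge c_0$ whenever $f_n\in\Sigma_n^k$ and $n\rho^d\le\epsilon_0$.
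\end{enumerate}
\end{lemma}

\begin{proof}
(a) As a function of $b$,
\begin{equation}\label{eq:modpoly}
\sigma_k\big(\theta\cdot(\omega,-b)\big)=c_\theta\,\sigma_k(\omega\cdot y_\theta-b)+\text{a polynomial of degree at most }k .
\end{equation}
Integration by parts shows that $K_\rho^{(k+1)}$ annihilates such polynomials, and that
\[
\int K_\rho^{(k+1)}(b-a)\,\sigma_k(t-b)\,db=k!\,K_\rho(t-a).
\]
Hence $\cA_\rho\sigma_k(\theta\cdot\circ)=c_\theta\kappa_\rho(\cdot-y_\theta)$ by \eqref{eq:K}. Now sum over the $\theta_j$, or integrate against $g$ and use its parity.

(b) We may take $B=\{|y|\le R\}$ with $R\ge1$. By \eqref{eq:K},
\[
\int_B|K_\rho^{(k+1)}(b-\omega\cdot y)|\,dy\lesssim\rho^{-d-k}\br b^{-d-k-1}.
\]
In view of \eqref{eq:norm} and $s_1=d+k$, this is the case $p=1$.

Let $p=2$. The part $|b|>2R$ of \eqref{eq:A} is $\lesssim\|u\|_1$ uniformly on $B$. We test the remaining part against $\phi\in\cC_c^\infty(B)$. The result is a constant times the integral of $\widetilde u\cdot(K_\rho^{(k+1)}*\pi_\omega\phi)$ over $|b|\le2R$. By Plancherel's theorem and polar coordinates,
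\[
\iint|K_\rho^{(k+1)}*\pi_\omega\phi|^2\,db\,d\omega\simeq\int_{\RR^d}|\xi|^{2s}|\widehat\kappa(\rho\xi)|^2|\widehat\phi(\xi)|^2\,d\xi\lesssim\rho^{-2s}\|\phi\|_{\cL^2}^2 .
\]
This proves the case $p=2$. Since $s_p$ is affine in $1/p$, the Riesz--Thorin theorem gives the other cases.

(c) Choose $B$ with $2c_0:=\|D\|_{\cL^1(B)}>0$. The function $\kappa_\rho*\mu$ vanishes outside a set $Z$ of measure $\lesssim n\rho^d\le\epsilon_0$. By (a),
\[
\|\cA_\rho(f-f_n)\|_{\cL^1(B)}\ge\|\kappa_\rho*D\|_{\cL^1(B\setminus Z)}\ge2c_0-\|\kappa_\rho*D-D\|_{\cL^1}-\int_Z|D| .
\]
The right-hand side is at least $c_0$ if $\epsilon_0$ is small enough.
\end{proof}

Part (b) cannot hold for $p<1$, since $\cL^p$ then has no nonzero continuous linear functional \cite{day}. For nonnegative weights there is a substitute.

\begin{lemma}\label{lem:positive}
Let $k$ be odd, $0<p\le1$, and $f=Tg\in\cH^s_*$ with $g$ bounded. For every ball $B$ and all $M,\epsilon>0$ there is a constant $C$ with the following property. If $a_j\ge0$, $\sum_ja_j\le M$, and $\rho\le1$ is a power of $2$, then
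\[
\|\cA_\rho(f-f_n)\|_{\cL^1(B)}\le C\rho^{-ps_p}\|f-f_n\|_p^p+\epsilon .
\]
\end{lemma}

\begin{proof}
Since $k$ is odd, $\mu\ge0$ and $\mu(\RR^d)\le M$. Since $|D|\lesssim\br y^{-d-2}$, we may enlarge $M$ so that $|\pi_\omega D|\le M$ for all $\omega$. Fix $\omega$ and write
\[
m=\pi_\omega\mu,\qquad\gamma=\pi_\omega D,\qquad U=(\widetilde{f_n}-\widetilde f)(\omega,\cdot),\qquad W=\min\{1,\rho^{-k-1}|U|\}.
\]
By \eqref{eq:modpoly}, $U^{(k+1)}=k!\,(m-\gamma)$. For a dyadic interval $I$ of length $\rho$, let $e_\omega(I)$ be the supremum of $|\int\phi\,d(m-\gamma)|$ over all $\phi\in\cC_c^\infty(3I)$ with $|\phi^{(j)}|\le\rho^{-j}$ for $0\le j\le k+1$. We claim that, for every integer $R\ge1$,
\begin{equation}\label{eq:oneD}
\sum_{I\subset[-R,R]}e_\omega(I)\lesssim\int_{|b|\le R+2k+4}W\,db=:w(\omega).
\end{equation}

Let $A\ge M$ be a large constant. Call a dyadic interval $J$ of length $\ell\ge\rho$ \emph{heavy} if $m(J)>A\ell$; this forces $\ell<1$. For a heavy $J$, pick arbitrary points $t_i\in J+2i\ell$ for $i=-1,1,2,\dots,k+1$. The divided difference of $U$ at these $k+2$ points equals $\frac1{k+1}\int\mathcal B\,d(m-\gamma)$, where $\mathcal B\ge0$ is the B-spline with knots $t_i$ and integral $1$. As $\mathcal B\ge c/\ell$ on $J$, the divided difference is at least $(cA-M)/(k+1)$. It is also $\lesssim\ell^{-k-1}\max_i|U(t_i)|$. For large $A$ we conclude that $\max_i|U(t_i)|>\rho^{k+1}$ for every choice of the $t_i$. Hence $W=1$ on the whole of one of the intervals $J+2i\ell$.

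Let $E$ be the union of the heavy intervals that meet $[-R-1,R+1]$. The weak-type inequality for the Hardy--Littlewood maximal function now gives $|E|\lesssim w(\omega)$. A maximal heavy interval satisfies $m(J)\le2A|J|$, so $m(E)\lesssim w(\omega)$ as well.

If $m(3I)>4A\rho$, then $e_\omega(I)\lesssim m(3I)\le4m(3I\cap E)$. The sum over these $I$ is therefore $\lesssim w(\omega)$. If $m(3I)\le4A\rho$, then $U=P+\mathcal O(\rho^{k+1})$ on $3I$ for a polynomial $P$ of degree at most $k$. Let $C_1$ be a large constant. If $\sup_{3I}|P|\le C_1\rho^{k+1}$, then $|U|\lesssim\rho^{k+1}W$ on $3I$, and integration by parts gives $e_\omega(I)\lesssim\int_{3I}W$. Otherwise, the Remez inequality shows that $W=1$ on half of $3I$, and again $e_\omega(I)\lesssim\rho\lesssim\int_{3I}W$. This proves \eqref{eq:oneD}.

By Lemma~\ref{lem:inverse}(a) and \eqref{eq:K},
\[
\cA_\rho(f_n-f)(y)=\int_{\SS^{d-1}}\int_\RR K_\rho(b-\omega\cdot y)\,d\pi_\omega(\mu-D)(b)\,d\omega .
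\]
Insert a smooth partition of unity in $b$ subordinate to the intervals $3I$. The terms with $I\not\subset[-R,R]$ contribute $\mathcal O(R^{-d})$ to the $\cL^1(B)$ norm, and we fix $R$ so that this is at most $\epsilon$. Each remaining term is $\lesssim e_\omega(I)(\rho+\operatorname{dist}(\omega\cdot y,I))^{-d}$, and its integral over $y\in B$ is $\lesssim\rho^{1-d}e_\omega(I)$. The lemma follows from \eqref{eq:oneD}, \eqref{eq:norm}, and $W\le\rho^{-(k+1)p}|U|^p$.
\end{proof}

\subsection{Localization and cancellation of plane waves}

This subsection is used only for Theorem~\ref{thm:gap}. Fix $G\in\cC_c^\infty(\RR^d)$ supported in $\{|y|\le R_0\}$. Put $G_\xi(y):=G(y)e^{2\pi i\xi\cdot y}$, and let $\tau_v$ denote translation by $v$. For a lattice $\Lambda$ with covolume $V$ and dual lattice $\Lambda^*$, Poisson summation reads
\begin{equation}\label{eq:poisson}
V\sum_{y\in\Lambda}G_\xi(y)\delta_y=\sum_{\zeta\in\xi+\Lambda^*}G_\zeta .
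\end{equation}
After applying $\cT$, the series converges in $\cL^2(\SS^d)$ by Lemma~\ref{lem:slice} and dominated convergence.

\begin{lemma}\label{lem:wave}
Let $|\xi|\ge1$ and $\xi^\perp:=\xi-(\xi\cdot\omega)\omega$. For every integer $M>k+1$,
\begin{equation}\label{eq:wave}
\widetilde{\cT G_\xi}(\omega,b)=e^{2\pi i(\xi\cdot\omega)b}H(\omega,b)+\mathcal O\big(|\xi|^{-M}\br b^k\big),
\end{equation}
where $H$ vanishes for $|b|>R_0$ and $|H|+|\partial_bH|\lesssim|\xi|^{-k-1}\br{\xi^\perp}^{-M}$. Consequently, for $0<p\le1$ and $|v|\le|\xi|$,
\begin{equation}\label{eq:wavenorm}
\|\cT\tau_vG_\xi\|_p^p\lesssim|\xi|^{-ps_p}\big\langle v\cdot\xi/|\xi|\big\rangle^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $z=\xi\cdot\omega$ and $\gamma(t)=\int_{\omega^\perp}G(t\omega+x)e^{2\pi i\xi^\perp\cdot x}\,dx$. The function $\gamma$ is supported in $[-R_0,R_0]$, and each of its derivatives decays faster than any power of $\br{\xi^\perp}$. The left-hand side of \eqref{eq:wave} equals $\int_b^\infty(t-b)^ke^{2\pi izt}\gamma(t)\,dt$. If $|z|<|\xi|/2$, then $|\xi^\perp|\ge|\xi|/2$ and we take $H=0$. Otherwise we integrate by parts $M$ times. The boundary terms give $H=\sum_{l=k}^{M-1}c_lz^{-l-1}\gamma^{(l-k)}(b)$ with constants $c_l$, and the remainder is $\mathcal O(|z|^{-M}\br b^k)$.

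Translation by $v$ replaces $b$ by $b-\omega\cdot v$. We have $|v\cdot\xi|/|\xi|\le|\omega\cdot v|+|\xi^\perp|$. On the support of the main term, the weight in \eqref{eq:norm} is therefore $\lesssim\br{v\cdot\xi/|\xi|}^{-2}\br{\xi^\perp}^2$. For large $M$ we have $\int\br{\xi^\perp}^{2-Mp}\,d\omega\lesssim|\xi|^{1-d}$, and the remainder is negligible. This gives \eqref{eq:wavenorm}.
\end{proof}

Thus a plane wave of frequency $\lambda$ produces an error of height $\lambda^{-k-1}$ on a tube of radius $1/\lambda$. For $p<1$, most of this error can be removed with far fewer than $\lambda^d$ neurons. The idea is to add distant translates of the wave. They interfere with it and squeeze the error onto a thin comb inside the tube. They are also cheap to discretize, because of the second factor in \eqref{eq:wavenorm}.

\begin{lemma}\label{lem:comb}
Let $\frac1{k+1}<p<1$, let $m\ge2$ be an integer, and let $\lambda:=|\xi|\ge m^{6d+k+3}$. There is a complex measure $\mu_\xi$ with $\mathcal O(m^{-2d}\lambda^d)$ atoms such that
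\[
\|\cT(G_\xi-\mu_\xi)\|_p^p\lesssim m^{p-1}\lambda^{-ps_p}.
\]
\end{lemma}

\begin{proof}
All constants are uniform under rotations of $G$, so we may assume $\xi=(\lambda,0,\dots,0)$. Then $|\xi^\perp|=\lambda|\omega'|$, where $\omega'=(\omega_2,\dots,\omega_d)$. Let $L=m^{6d}$, $v_j=(0,jL,0,\dots,0)$ and $c_j=\chi(j/m)$, where $\chi\in\cC_c^\infty(-1,1)$ and $\chi(0)=1$. Put
\[
\Gamma:=\sum_{|j|<m}c_j\tau_{v_j}G_\xi,\qquad F(x):=\sum_{|j|<m}c_je^{-2\pi ijx}.
\]
By Poisson summation, $|F(x)|\lesssim m\br{m\operatorname{dist}(x,\ZZ)}^{-M}$ for every $M$. Hence $\int_0^1|F|^p\lesssim m^{p-1}$.

Apply \eqref{eq:wave} to each translate, and replace $H(\omega,b-jL\omega_2)$ by $H(\omega,b)$ using the bound on $\partial_bH$. This gives
\[
|\widetilde{\cT\Gamma}(\omega,b)|\lesssim\lambda^{-k-1}\br{\lambda\omega'}^{1-M}\Big(|F(L\lambda\omega_1\omega_2)|+\frac{m^2L}\lambda\Big)+\lambda^{k+1-M}\br b^k .
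\]
For large $M$, the last term and the region $|\omega'|>\frac12$ are negligible. On each of the two caps $|\omega'|\le\frac12$ we use $\lambda\omega_1\omega'$ as the variable of integration. The Jacobian is $\simeq\lambda^{d-1}$, and $F(L\,\cdot)$ has period $1$. Since $(m^2L/\lambda)^p\le m^{-(k+1)p}\le m^{-1}$, we obtain
\begin{equation}\label{eq:Gamma}
\|\cT\Gamma\|_p^p\lesssim m^{p-1}\lambda^{-ps_p}.
\end{equation}

Let $\mu'$ be the measure \eqref{eq:poisson} for the rectangular lattice with mesh $L^{1/2}/\lambda$ in the second coordinate and $1/(m\lambda)$ in the others. Define
\[
\mu_\xi:=-\sum_{0<|j|<m}c_j\tau_{v_j}\mu',\qquad\text{so that}\qquad G_\xi-\mu_\xi=\Gamma+\sum_{0<|j|<m}c_j\tau_{v_j}(\mu'-G_\xi).
\]
This measure has $\lesssim m\cdot(m\lambda)^{d-1}\lambda L^{-1/2}=m^{-2d}\lambda^d$ atoms.

The frequencies $\zeta$ in $\mu'-G_\xi$ are indexed by the nonzero pairs $(i,l)\in\ZZ^{d-1}\times\ZZ$. They satisfy
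\[
\zeta_2=\lambda L^{-1/2}l,\qquad|\zeta|=\lambda(\alpha_i^2+l^2/L)^{1/2},\qquad\alpha_0=1,\qquad1\le\alpha_i\simeq m|i|\quad(i\ne0).
\]
In particular $|\zeta|\ge\lambda\ge|v_j|$, so \eqref{eq:wavenorm} applies. Note that $ps_p>d$. For each $j\ne0$, the terms with $l=0$ contribute $\lesssim(m\lambda)^{-ps_p}\le m^{-2}\lambda^{-ps_p}$ to $\|\cT\tau_{v_j}(\mu'-G_\xi)\|_p^p$. For $l\ne0$, fix $\beta\in(1,2]$ with $ps_p-\beta>d-1$ and use $\br x^{-2}\le|x|^{-\beta}$. This gives
\[
\|\cT\tau_{v_j}G_\zeta\|_p^p\lesssim\lambda^{-ps_p}\,\alpha_i^{\beta-ps_p}\,(L^{1/2}|l|)^{-\beta},
\]
and the sum over $i$ and $l\ne0$ is $\lesssim L^{-1/2}\lambda^{-ps_p}$. Summing over $j$ yields a total $\lesssim m^{-1}\lambda^{-ps_p}$. Together with \eqref{eq:Gamma}, this proves the lemma.
\end{proof}

\section{Saturation in \texorpdfstring{$\cL^p$}{Lp} for \texorpdfstring{ReLU$^k$}{ReLU-k} neural networks}

We now combine the estimates of Section~2. Recall the exponent $r_p$ from \eqref{eq:rp} and the grid $\Theta_N$ from \eqref{eq:grid}.

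\begin{theorem}\label{thm:main}
Let $d\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(a)] Let $1\le p<\infty$ or $0<p<\frac1{k+1}$, and let $r>r_p$. For every nonzero $f\in\cH^r_*$,
\[
E_n(f)_p\simeq n^{-r_p/d}.
\]
In particular, $f\in\cH_*^r$ satisfies $\liminf_{n\to\infty}n^{r_p/d}E_n(f)_p=0$ only if $f=0$.
\item[(b)] Let $r\ge\frac{d+2k+1}2$ and $n=\#\Theta_N$. There are linear maps $V_N:\cH^r_*\to L^k(\Theta_N)$ such that, for all $0<p\le2$ with $r_p\ne r$,
\[
\|f-V_Nf\|_p\lesssim n^{-\min\{r,r_p\}/d}\|f\|_{\cH^r},
\]
with an additional factor $(\log n)^{k+1}$ if $p=\frac1{k+1}$.
\item[(c)] Let $r>d(k+1)$ and $0\ne f\in\cH^r_*$. For every $\epsilon>0$ there is $C_\epsilon$ such that
\[
|f-V_Nf|\le C_\epsilon\,n^{-(k+1)}
\]
outside a set of measure at most $\epsilon$. Conversely, there is $c>0$ such that, for all $n$ and all $f_n\in\Sigma^k_n$, we have $|f-f_n|\ge c\,n^{-(k+1)}$ on a set of measure at least $c$.
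\end{enumerate}
\end{theorem}

\begin{proof}
(b) Apply Lemma~\ref{lem:lattice} to each term of \eqref{eq:charts}. An atom $y\in N^{-1}\ZZ^d\cap[-2,2]^d$ gives a neuron whose parameter is a positive multiple of a signed permutation of $(Ny,N)$. This neuron lies in $L^k(\Theta_N)$. For the finitely many $N$ not covered by the lemma, put $V_N=0$.

(c) The upper bound follows from (b), with any $p<\frac1{k+1}$, and Chebyshev's inequality.

For the lower bound, note that $d(k+1)\ge k+1+\frac d2$, so $f\in\cC^{k+1}(\SS^d)$. If $\partial_b^{k+1}\widetilde f$ vanished identically, we would have $\kappa_\rho*D=\cA_\rho f=0$ for all $\rho$, and hence $f=0$. Thus $|\partial_b^{k+1}\widetilde f|\ge c_1>0$ on some set $\Omega\times J$, where $\Omega\subset\SS^{d-1}$ is a cap and $J$ is a bounded interval.

Fix $\omega\in\Omega$ and put $U=(\widetilde f-\widetilde{f_n})(\omega,\cdot)$. The knots of the network cut $J$ into at most $n+1$ intervals, and $|U^{(k+1)}|\ge c_1$ inside each of them. Suppose that $\{|U|\le t\}$ has measure $\ell>0$ in one such interval. It then contains $k+2$ points at mutual distances $\gtrsim\ell$, and the divided difference at these points gives $c_1\lesssim t\ell^{-k-1}$. Consequently,
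\[
|\{b\in J:|U(b)|\le t\}|\lesssim n\,t^{\frac1{k+1}} .
\]
This is at most $|J|/2$ if $t$ is a small multiple of $n^{-(k+1)}$. Integration over $\omega\in\Omega$ proves the claim.

(a) Since $E_n(f)_p$ is nonincreasing in $n$, the upper bound follows from (b) when $p\le2$, and from \eqref{eq:charts} and Lemma~\ref{lem:random} when $p>2$. For $p<\frac1{k+1}$ the lower bound follows from (c). For $1\le p\le2$, take $\rho=(\epsilon_0/n)^{1/d}$ in Lemma~\ref{lem:inverse}. Every $f_n\in\Sigma_n^k$ then satisfies
\[
c_0\le\|\cA_\rho(f-f_n)\|_{\cL^1(B)}\lesssim\|\cA_\rho(f-f_n)\|_{\cL^p(B)}\lesssim n^{r_p/d}\|f-f_n\|_p .
\]
For $p>2$ the lower bound follows from the case $p=2$.
\end{proof}

\begin{remark}
The lower bound in (c) uses the familiar restriction to lines; compare \cite{siegelxu-high}. The point of (c) is that this one-dimensional obstruction is the only one in measure, even for fixed parameters. Since $r_p/d\le1+\frac kd<k+1$ for $p\ge1$, the question raised in \cite{maoxu}, whether the nonlinear saturation exponent is $k+1$, has the following answer on the sphere: no in every $\cL^p$ with $p\ge1$, and yes in measure.
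\end{remark}

In $\cL^2$, all antipodally quasi-uniform sets have the same saturation order \cite{maoxu}. The next theorem shows that this is no longer true below $p=2$.

\begin{theorem}\label{thm:config}
Let $1<p<2$.
\begin{enumerate}
\item[(a)] There are a nonzero smooth $f\in\cH^s_*$ and a sequence of antipodally quasi-uniform sets $\Theta$, with $n=\#\Theta\to\infty$, such that
\[
\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_p\simeq n^{-r_p/d}.
\]
\item[(b)] Let $\{\theta_j^+\}_{j=1}^n$ be any antipodally quasi-uniform family, and let $\theta_j^-$ be any point at geodesic distance $\underline h/3$ from $\theta_j^+$. Put $\Theta=\{\theta_j^{\varepsilon_j}\}_{j=1}^n$, where the $\varepsilon_j$ are independent uniform signs. For every nonzero $f\in\cH^s_*$, every $\epsilon>0$ and all large $n$,
\[
\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_p\simeq n^{-\frac{d+2k+1}{2d}}
\]
with probability at least $1-\epsilon$. The constants may depend on $\epsilon$.
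\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a nonzero $G\in\cC_c^\infty$ supported in $Q$ whose moments up to degree $k$ vanish, and let $f=\cT G$. This function is smooth, being the image under $T$ of a smooth function. It has the required parity because $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k$, and it is nonzero because $\cA_\rho f=\kappa_\rho*G$.

The points $(y,1)/\br y$ with $y\in N^{-1}\ZZ^d\cap[-2,2]^d$ have antipodal separation $\gtrsim1/N$. Cover $\SS^d$ by caps of radius $1/N$ with bounded overlap. In each cap in turn, add a point at distance $\gtrsim1/N$ from all earlier points and their antipodes. This is possible because only $\mathcal O(1)$ of those lie near the cap. The resulting set is antipodally quasi-uniform, and Lemma~\ref{lem:lattice} and Theorem~\ref{thm:main}(a) give the two bounds.

(b) The upper bound follows from the estimate $\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_2\lesssim h^s\|f\|_{\cH^s}$ of \cite{liumaoxu}. For the lower bound, fix $\rho_0$ and $y_0$ with $\cA_{\rho_0}f(y_0)\ne0$. Put $\Phi=\kappa_{\rho_0}(y_0-\cdot)$ and $\rho=\underline h/3\simeq n^{-1/d}$. The points $y_j^\pm:=y_{\theta_j^\pm}$ are $\rho$-separated, since the map $y\mapsto(y,1)/\br y$ does not increase distances. Define
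\[
\ell(u):=\cA_{\rho_0}u(y_0)-\frac{\rho^d}{\kappa(0)}\sum_j\varepsilon_j\Big(\Phi(y_j^+)\cA_\rho u(y_j^+)-\Phi(y_j^-)\cA_\rho u(y_j^-)\Big).
\]
By Lemma~\ref{lem:inverse}(a), $\ell$ vanishes on $L^k(\Theta)$. The random part of $\ell(f)$ has mean zero and variance
\[
\lesssim\rho^{2d}\sum_{j,\pm}|\kappa_\rho*D(y_j^\pm)|^2\lesssim\rho^d\|D\|_{\cL^2}^2 .
\]
Hence $|\ell(f)|\gtrsim1$ with probability tending to one.

Write $\ell(u)=\int_{\SS^d}\psi u$. By \eqref{eq:norm} and \eqref{eq:K}, the density of the functional $u\mapsto\cA_\rho u(y)$ is bounded by a constant times $\br b^{d+k+1}(\rho+|b-\omega\cdot y|)^{-d-k-1}$. In particular, the deterministic part of $\psi$ is bounded. A slab of width $\rho$ contains $\mathcal O(\rho^{1-d})$ of the points $y_j^\pm\in\operatorname{supp}\Phi$. At every point of $\SS^d$, the variance of $\psi$ is therefore
\[
\lesssim\rho^{2d}\rho^{1-d}\rho^{-2(d+k+1)}=\rho^{-2s}.
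\]
Let $p'=p/(p-1)$. Khintchine's inequality gives $\mathbb E\|\psi\|_{p'}^{p'}\lesssim\rho^{-sp'}$, so $\|\psi\|_{p'}\lesssim\rho^{-s}$ with probability at least $1-\epsilon/2$. Finally, $|\ell(f)|\le\|\psi\|_{p'}\|f-f_n\|_p$ for all $f_n\in L^k(\Theta)$.
\end{proof}

It remains to consider the range $\frac1{k+1}<p<1$. Let $E_n^+(f)_p$ be the best error of networks in $\Sigma_n^k$ with all $a_j\ge0$. We study this constraint for odd $k$, since for even $k$ the sign of a neuron can be changed, up to a polynomial, by reversing its parameter.

\begin{theorem}\label{thm:gap}
Let $f=Tg$, where $g\ne0$ is smooth and $g(-\theta)=(-1)^{k+1}g(\theta)$.
\begin{enumerate}
\item[(a)] If $\frac1{k+1}<p\le1$, $k$ is odd and $g\ge0$, then $E_n^+(f)_p\simeq n^{-r_p/d}$.
\item[(b)] If $\frac1{k+1}<p<1$, then $E_n(f)_p\lesssim n^{-r_p/d-\epsilon}$ for some $\epsilon=\epsilon(d,k,p)>0$.
\end{enumerate}
\end{theorem}

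\begin{proof}
In both parts $r_p=s_p$ and $ps_p>d$. For the upper bounds it suffices to treat one term $\cT G$ of \eqref{eq:charts}. By \eqref{eq:poisson},
\[
\mu^0:=N^{-d}\sum_{y\in N^{-1}\ZZ^d}G(y)\delta_y=G+\sum_{\xi\in N\ZZ^d\setminus\{0\}}G_\xi .
\]

(a) Here $\mu^0\ge0$, and \eqref{eq:wavenorm} with $v=0$ gives $\|\cT(\mu^0-G)\|_p^p\lesssim\sum_{\xi\ne0}|\xi|^{-ps_p}\lesssim N^{-ps_p}$.

For the lower bound we may assume $\|f-f_n\|_p\le1$. The reverse Minkowski inequality for nonnegative functions gives $\sum_ja_j\lesssim\|f_n\|_p\lesssim1$. Choose a power of two $\rho\simeq n^{-1/d}$ with $n\rho^d\le\epsilon_0$. Lemma~\ref{lem:inverse}(c) and Lemma~\ref{lem:positive}, the latter with $\epsilon=c_0/2$, yield $\|f-f_n\|_p^p\gtrsim\rho^{ps_p}$.

(b) For large $N$ let $m=\lfloor N^{1/(6d+k+3)}\rfloor$. With the measures $\mu_\xi$ of Lemma~\ref{lem:comb}, put
\[
\mu:=\operatorname{Re}\Big(\mu^0-\sum_{\xi\in N\ZZ^d,\ 0<|\xi|\le mN}\mu_\xi\Big).
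\]
The sum has $\mathcal O(m^d)$ terms, each with $\mathcal O(m^{-d}N^d)$ atoms. Hence $\mu$ has $\mathcal O(N^d)$ atoms. By Lemma~\ref{lem:comb} and \eqref{eq:wavenorm},
\[
\|\cT(\mu-G)\|_p^p\lesssim m^{p-1}\sum_{0<|\xi|\le mN}|\xi|^{-ps_p}+\sum_{|\xi|>mN}|\xi|^{-ps_p}\lesssim N^{-ps_p}\big(m^{p-1}+m^{1-(k+1)p}\big).
\]
Both powers of $m$ are negative, which proves the claim.
\end{proof}

\begin{remark}
For $k=1$, a network with nonnegative weights is the support function of a zonotope, that is, a Minkowski sum of $n$ segments. Take $p=1$ and $g$ constant in Theorem~\ref{thm:gap}(a). It shows that the least mean deviation between the support functions of such a zonotope and of the unit ball of $\RR^{d+1}$ has the exact order $n^{-1-1/d}$, and that an explicit zonotope attains it. In the Hausdorff distance the order is $n^{-\frac12-\frac3{2d}}$ \cite{blm,matousek,siegel}.
\end{remark}

\section{Conclusion}

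We have determined the saturation order of shallow ReLU$^k$ networks with free parameters on the sphere, in $\cL^p$ for all $1\le p<\infty$ and in measure. The exponent $\frac{d+2k+1}{2d}$ is the true limit exactly when $p\ge2$. For smaller $p$, a lattice of parameters moves most of the unavoidable $\cL^2$ error onto thin tubes. The exponent then rises to $1+\frac kd$ in $\cL^1$ and to $k+1$ in measure. The fill and separation distances do not detect this effect.

Several questions are left open here. For $\frac1{k+1}<p<1$, the exponent for signed weights is larger than $r_p/d$ and at most $k+1$, but we do not know its value. At $p=\frac1{k+1}$ our bounds differ by a logarithmic factor. Finally, Theorem~\ref{thm:config} suggests an inverse problem for configurations: must a quasi-uniform set that attains $n^{-r_p/d}$ for some $p<2$ resemble, at least locally, a projective image of a lattice or a quasicrystal?

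\end{document}
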